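\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
A SHORT PROOF OF THE LIMIT LAWS OF THE GENERALIZED HILL PROCESS\\
FOR SMALL PARAMETERS
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent \textit{ABSTRACT}.\\
The generalized Hill process $T_n(\tau)$ is the sum of the $k$ upper
log-spacings of a sample, weighted by $(j/k)^{\tau}$. By a theorem of Lo, Deme
and Diop, its limit law in the Gumbel and Fr\'echet domains is, under rate
conditions, Gaussian for $\tau=1/2$ and that of a series of centered
exponential variables for $0<\tau<1/2$. We prove this theorem by averaging one
deterministic inequality for the quantile function. The argument serves for
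both domains and needs no expansion of characteristic functions. It also saves
a factor of order $k$ in the earlier remainder estimates, which weakens one
hypothesis and closes a gap in the Gumbel case.

\section{Introduction}\label{intro}

This note gives a short proof of the limit theorem for a family of estimators
of Hill type. Consider independent random variables $X_1,X_2,\dots\geq 1$ with
common distribution function ($df$) $F$, and write
$X_{1,n}\leq\dots\leq X_{n,n}$ for the first $n$ of them in increasing order.
For $\tau>0$, put
\begin{equation}\label{defT}
T_n(\tau)=\sum_{j=1}^{k}(j/k)^{\tau}
\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right),
\end{equation}
where the integers $k=k(n)$ satisfy $1\leq k<n$, $k\to\infty$ and $k/n\to0$.
Limits are taken as $n\to\infty$. The value $\tau=1$ gives the estimator of
Hill \cite{hill}, and the whole family is close to the kernel estimators of
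Cs\"org\H{o}, Deheuvels and Mason \cite{cdm}.

Little Extreme Value Theory is needed, and all of it can be found in de Haan
\cite{dehaan} and de Haan and Ferreira \cite{dhf}. We write $F\in D(G_\gamma)$
when $X_{n,n}$, after an affine normalization, converges in law to
$G_\gamma(x)=\exp(-(1+\gamma x)^{-1/\gamma})$, $1+\gamma x>0$. We deal with the
Fr\'echet case $\gamma>0$ and with the Gumbel case $\gamma=0$, in which
$G_0(x)=\Lambda(x)=\exp(-e^{-x})$.

Diop and Lo \cite{dioplo} obtained the asymptotic normality of $T_n(\tau)$ for
$\tau>1/2$ by Hungarian approximations. The range $0<\tau\leq1/2$ is the object
of the main theorem of Lo, Deme and Diop \cite[Theorem 2]{ldd}. Their proof
splits $T_n(\tau)$ into three sums in each domain, bounds the remainders spacing
by spacing through random suprema, and finds the limit of the leading sum by
expanding its characteristic and moment generating functions. The extensions by
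Lo and Deme \cite{lodeme} and by Lo and Ngom \cite{longom} also estimate each
spacing separately.

We regard $T_n(\tau)$ instead as a \emph{convex combination} of the excesses
$\log X_{n-j+1,n}-\log X_{n-k,n}$. An affine error bound that holds for each
excess then holds for $T_n(\tau)$, with the same constants. This leaves one
remainder, which Markov's inequality removes.

The ingredients have known sources. Averaging a Potter-type bound over the
excesses is the textbook proof of the consistency of Hill's estimator
\cite[Theorem 3.2.2]{dhf}. The summation by parts that leads to the excesses is
classical, and Fall \textit{et al.} \cite{fall} apply it to the present process
in the Weibull domain. The reduction to exponential variables, the limit law,
and a random version of the estimate (\ref{slow}) below come from \cite{ldd}.
Lo and Ngom \cite{longom} already define the limit series through its summable
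variances, and they check their remainder conditions by Markov's inequality.
Our contribution is the observation that the consistency argument, with its
constants retained, is precise enough to give the whole theorem.

Section \ref{tools} fixes the representations and the conditions. The theorem is
stated and proved in Section \ref{results}. Section \ref{remarks} contains
complements on which the proof does not depend. The only lemma is proved in
Section \ref{lemmas}, and Section \ref{conclusion} concludes.

\section{Representation Tools}\label{tools}

Let $G(x)=F(e^x)$ be the $df$ of $\log X_1$, and let
\[
Q(u)=G^{-1}(1-u)=\log F^{-1}(1-u),\qquad 0<u<1 .
\]
Only laws are at stake, so we may take
\begin{equation}\label{repre}
\log X_{n-j+1,n}=Q(U_{j,n}),\qquad 1\leq j\leq n,
\end{equation}
where $U_{1,n}\leq\dots\leq U_{n,n}$ are the order statistics of $n$
independent uniform variables on $(0,1)$. Let $E_1,E_2,\dots$ be independent
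exponential variables of mean one. Malmquist's representation
\cite[p.~336]{shwell} is the equality in law
\begin{equation}\label{malm}
\bigl(j\log(U_{j+1,n}/U_{j,n})\bigr)_{1\leq j\leq k}=_d(E_j)_{1\leq j\leq k}.
\end{equation}

The hypotheses of \cite{ldd} are expressed through the following classical
representations; see \cite{dehaan}, in particular Theorem 2.4.1, and
\cite[Section 1.2 and Appendix B]{dhf}.

\begin{theorem}\label{classical}
In each case below, $c>0$ is a constant and $p,b$ are measurable functions on
$(0,1)$ that tend to zero at zero.
\begin{enumerate}
\item \emph{(Karamata)} If $F\in D(G_\gamma)$ with $\gamma>0$, then $Q$ can be
written as
\begin{equation}\label{kara}
Q(u)=\log c+\log(1+p(u))-\gamma\log u+\int_u^1\frac{b(t)}{t}\,dt .
\end{equation}
\item \emph{(de Haan)} If $F\in D(\Lambda)$, then $G\in D(\Lambda)$ and, for
some real constant $d$,
\begin{equation}\label{haan}
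Q(u)=d-s(u)+\int_u^1\frac{s(t)}{t}\,dt,
\end{equation}
where
\begin{equation}\label{defs}
s(u)=c\,(1+p(u))\exp\left(\int_u^1\frac{b(t)}{t}\,dt\right).
\end{equation}
\end{enumerate}
\end{theorem}

Fix $0<\tau\leq1$ and define
\[
a_n=k^{-\tau}\sum_{j=1}^k j^{\tau-1},\qquad
\sigma_n^2=k^{-2\tau}\sum_{j=1}^k j^{2(\tau-1)} .
\]
Each of the $k$ terms of $a_n$ is at least $1/k$, and $\sigma_n^2$ is the sum of
their squares. Hence
\begin{equation}\label{trivial}
a_n\geq1\qquad\text{and}\qquad a_n\geq\sigma_n .
\end{equation}
Fix also one number $\lambda>1$, and put
\[
g_{1,n}=\sup_{0<u\leq\lambda k/n}|p(u)|,\qquad
g_{2,n}=\sup_{0<u\leq\lambda k/n}|b(u)| .
\]
In this notation, the three conditions of \cite{ldd} are
\begin{gather}
g_{1,n}\,(\sigma_nk^{\tau})^{-1}\sum_{j=1}^k j^{\tau}\to0,\tag{C1}\\
g_{2,n}\,a_n/\sigma_n\to0,\tag{C2}\\
\max(g_{1,n},\,g_{2,n}\log k)\,a_n/\sigma_n\to0.\tag{C3}
\end{gather}
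Since $j^{\tau-1}\leq j^{\tau}$, condition (C1) implies
\begin{equation}
g_{1,n}\,a_n/\sigma_n\to0,\tag{C1$'$}
\end{equation}
and we shall use only this weaker form.

\section{The results}\label{results}

\begin{theorem}\label{main}
Let $0<\tau\leq1$, and assume one of the following.
\begin{enumerate}
\item[(i)] $F\in D(\Lambda)$ and \emph{(C3)} holds. Put $m_n=s(k/n)$.
\item[(ii)] $F\in D(G_\gamma)$ with $0<\gamma<\infty$, and \emph{(C1$'$)} and
\emph{(C2)} hold. Put $m_n=\gamma$.
\end{enumerate}
Then
\begin{equation}\label{limit}
\frac{T_n(\tau)-a_nm_n}{m_n\sigma_n}\ \xrightarrow{\ d\ }\
\begin{cases}
\mathcal L(\tau), & 0<\tau<1/2,\\
\mathcal N(0,1), & 1/2\leq\tau\leq1.
\end{cases}
\end{equation}
Here, with $\zeta(x)=\sum_{j\geq1}j^{-x}$ for $x>1$, the series
\[
\mathcal L(\tau)=\zeta(2(1-\tau))^{-1/2}\sum_{j=1}^{\infty}j^{\tau-1}(E_j-1)
\]
converges in $L^2$, and its sum has mean zero and variance one.
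\end{theorem}

\begin{remark}
In case (ii), multiplying (\ref{limit}) by $\gamma$ shows that
$(a_n/\sigma_n)(T_n(\tau)/a_n-\gamma)$ converges in law to
$\gamma\mathcal L(\tau)$ or to $\mathcal N(0,\gamma^2)$. The range
$0<\tau\leq1/2$ therefore gives all four limits of \cite[Theorem 2]{ldd}. The
range $1/2<\tau\leq1$ is included because it needs no further argument.
\end{remark}

\begin{proof}
Put $\varepsilon_n=\max(g_{1,n},g_{2,n}\log k)$ in case (i) and
$\varepsilon_n=\max(g_{1,n},g_{2,n})$ in case (ii). In both cases the hypothesis
reads $\varepsilon_na_n/\sigma_n\to0$. In particular $\varepsilon_n\to0$, by
(\ref{trivial}).

\medskip
\noindent\textit{Step 1: a deterministic inequality.}
Let $I_n=[1/(nk),\,\lambda k/n]$. We claim that, for a constant $K$ and all
large $n$,
\begin{equation}\label{key}
\left|\frac{Q(u)-Q(v)}{m_n}-\log\frac vu\right|
\leq K\varepsilon_n\left(1+\log\frac vu\right)
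\qquad\text{for all }u\leq v\text{ in }I_n .
\end{equation}
For large $n$ we have $|\log(1+p)|\leq2g_{1,n}$ on $I_n$. In case (ii),
(\ref{kara}) gives
\[
Q(u)-Q(v)-\gamma\log\frac vu
=\log\frac{1+p(u)}{1+p(v)}+\int_u^v\frac{b(t)}{t}\,dt,
\]
so $K=4/\gamma$ will do. In case (i), $|\log(nt/k)|\leq2\log k$ on $I_n$ as soon
as $k^2\geq\lambda$, so (\ref{defs}) gives
\begin{equation}\label{slow}
|\log(s(t)/m_n)|\leq4g_{1,n}+2g_{2,n}\log k\leq6\varepsilon_n,\qquad t\in I_n .
\end{equation}
Thus $h_n=s/m_n-1$ satisfies $|h_n|\leq12\varepsilon_n$ on $I_n$ for large $n$.
By (\ref{haan}),
\begin{equation}\label{gumbel}
\frac{Q(u)-Q(v)}{m_n}-\log\frac vu
=h_n(v)-h_n(u)+\int_u^v\frac{h_n(t)}{t}\,dt,
\end{equation}
so $K=24$ will do.

\medskip
\noindent\textit{Step 2: averaging.}
The weights $w_j=(j/k)^\tau-((j-1)/k)^\tau$, $1\leq j\leq k$, are positive and
add up to one. Writing $(j/k)^\tau=w_1+\dots+w_j$ and exchanging the order of
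summation, we get from (\ref{defT}) and (\ref{repre})
\[
T_n(\tau)=\sum_{j=1}^k w_j\bigl(Q(U_{j,n})-Q(U_{k+1,n})\bigr),
\]
and in the same way
\[
V_n:=\sum_{j=1}^k(j/k)^\tau\log\frac{U_{j+1,n}}{U_{j,n}}
=\sum_{j=1}^k w_j\log\frac{U_{k+1,n}}{U_{j,n}} .
\]
Let $\Omega_n$ be the event that $U_{1,n},\dots,U_{k+1,n}$ all lie in $I_n$.
Take $u=U_{j,n}$ and $v=U_{k+1,n}$ in (\ref{key}), multiply by $w_j$ and add:
\begin{equation}\label{avg}
|T_n(\tau)/m_n-V_n|\leq K\varepsilon_n(1+V_n)\qquad\text{on }\Omega_n .
\end{equation}

\medskip
\noindent\textit{Step 3: the limit.}
We have $\mathbb P(\Omega_n)\to1$. Indeed, $\mathbb P(U_{1,n}<1/(nk))\leq1/k$ by
the union bound. Also, $U_{k+1,n}>\lambda k/n$ means that a binomial variable of
mean $\lambda k$ is at most $k$, which by Chebyshev's inequality has probability
at most $\lambda/((\lambda-1)^2k)$.

By (\ref{malm}), $V_n=_dk^{-\tau}\sum_{j\leq k}j^{\tau-1}E_j$, so
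$\mathbb E(1+V_n)=1+a_n\leq2a_n$. For every $\delta>0$, (\ref{avg}) and Markov's
inequality now give
\[
\mathbb P\bigl(|T_n(\tau)/m_n-V_n|>\delta\sigma_n\bigr)
\leq\mathbb P(\Omega_n^c)+\frac{2K\varepsilon_na_n}{\delta\sigma_n}\to0 .
\]
Hence the left side of (\ref{limit}) differs by $o_P(1)$ from
\[
\frac{V_n-a_n}{\sigma_n}=_d
\Bigl(\sum_{j=1}^kj^{2(\tau-1)}\Bigr)^{-1/2}\sum_{j=1}^kj^{\tau-1}(E_j-1).
\]
By Lemma \ref{lem} in Section \ref{lemmas}, this normalized sum of independent
variables has the announced limit.
\end{proof}

\section{Remarks and Applications}\label{remarks}

\subsection{Comparison with the earlier estimates}
Suppose that $Q$ is perturbed by a function bounded by $\varepsilon$. Estimating
each spacing separately bounds the change in $T_n(\tau)$ by
$2\varepsilon\sum_{j\leq k}(j/k)^\tau$, which is of order $k\varepsilon$. Step 2
bounds it by $2\varepsilon$. This is why (C1$'$) can replace (C1).

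The same factor matters in the Gumbel case. In the arXiv version of \cite{ldd},
the normalized term $S_n(1)$ is bounded by means of
\[
\max(g_{1,n},g_{2,n}\log k)\,(\sigma_nk^\tau)^{-1}\sum_{j=1}^kj^{\tau},
\]
and (C3) is then invoked, although (C3) controls this expression only with
$j^{\tau-1}$ in place of $j^\tau$. The conditions of \cite{lodeme} and
\cite{longom} contain the larger sum. Theorem \ref{main} shows that (C3), as
printed in \cite{ldd}, does suffice.

\subsection{The non Gaussian limit}
Let $0<\tau<1/2$. The variable $W_k$ of Lemma \ref{lem} has the form
$\sum_jx_j(E_j-1)$ with $\sum_jx_j^2=1$. For $|t|\leq1/2$ we therefore have
\[
\log\mathbb Ee^{tW_k}=\sum_j\bigl(-tx_j-\log(1-tx_j)\bigr)
=\sum_{r\geq2}\frac{t^r}{r}\sum_jx_j^r\leq t^2 .
\]
So $(W_k)$ is bounded in every $L^r$, $r<\infty$, and its moments converge to
those of $\mathcal L(\tau)$, which are all finite. The cumulant of order
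$r\geq2$ of $\mathcal L(\tau)$ is thus
\[
(r-1)!\;\zeta(r(1-\tau))\,\zeta(2(1-\tau))^{-r/2},
\]
in agreement with \cite{ldd}. The third cumulant is positive, so
$\mathcal L(\tau)$ is not Gaussian.

\subsection{The same conditions in both domains}
With one more classical fact, the averaging argument also removes the factor
$\log k$ from (C3). The fact is Daniels' identity (\cite{daniels}; see also
\cite[Chapter 9]{shwell}): the variable $R_n=\max_{j\leq n}j/(nU_{j,n})$
satisfies $\mathbb P(R_n\geq y)=1/y$ for all $y\geq1$.

\begin{proposition}
In case \emph{(i)} of Theorem \ref{main}, condition \emph{(C3)} may be replaced
by \emph{(C1$'$)} and \emph{(C2)}.
\end{proposition}

\begin{proof}
Put $\varepsilon_n=\max(g_{1,n},g_{2,n})$, $x=\lambda k/n$ and $\eta=\tau/2$, and
take $n$ so large that $x<1$ and $\varepsilon_n\leq\eta$. For $0<t\leq x$,
(\ref{defs}) gives $|\log(s(t)/m_n)|\leq\varepsilon_n\ell$, where
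$\ell=4+\log\lambda+\log(x/t)$. By convexity of the exponential,
\[
|h_n(t)|\leq e^{\varepsilon_n\ell}-1
\leq\frac{\varepsilon_n}{\eta}\,e^{\eta\ell}
=K_1\varepsilon_n(x/t)^\eta,\qquad K_1=(\lambda e^4)^\eta/\eta .
\]
For $0<u\leq v\leq x$, the absolute value of (\ref{gumbel}) is then at most
$K_2\varepsilon_n(x/u)^\eta$, with $K_2=(2+1/\eta)K_1$. We average as in Step 2.
On the event $\{U_{k+1,n}\leq x\}$, whose probability tends to one,
\[
|T_n(\tau)/m_n-V_n|\leq K_2\varepsilon_n\sum_{j=1}^kw_j(x/U_{j,n})^\eta
\leq K_2\varepsilon_n(\lambda R_n)^\eta\sum_{j=1}^kw_j(j/k)^{-\tau/2}.
\]
The last sum is the lower Riemann sum of $\int_0^1y^{-1/2}dy=2$ with nodes
$(j/k)^\tau$. Hence $T_n(\tau)/m_n-V_n=O_P(\varepsilon_n)$, which is
$o_P(\sigma_n)$ because $a_n\geq1$. We finish as in Step 3.
\end{proof}

\subsection{A rate condition is needed}
The comments in \cite[Section 4.2]{ldd} describe (C2) as automatic when
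$\tau<1/2$. In fact it cannot be omitted, nor even weakened to boundedness. Let
$\gamma>0$ and $Q(u)=-\gamma\log u+1-u$, so that $p=0$, $b(t)=t$ and
$g_{2,n}=\lambda k/n$. Then
\[
T_n(\tau)=\gamma V_n+D_n,\qquad
D_n=\sum_{j=1}^k(j/k)^\tau(U_{j+1,n}-U_{j,n}).
\]
Uniform spacings have mean $1/(n+1)$, variance at most $n^{-2}$ and negative
covariances. Hence $\mathbb ED_n\sim k/((1+\tau)n)$ and
$\operatorname{Var}D_n\leq k/n^2$, so that $nD_n/k\to1/(1+\tau)$ in probability.

Now let $\tau<1/2$ and $k=\lfloor n^{1/(1+\tau)}\rfloor$. Then
$k/(n\sigma_n)\to\theta:=\zeta(2(1-\tau))^{-1/2}$. Since $a_n\leq1/\tau$, the
sequence in (C2) is bounded. Yet the left side of (\ref{limit}) converges in law
to $\mathcal L(\tau)+\theta/(\gamma(1+\tau))$.

\section{Lemmas and Tools}\label{lemmas}

\begin{lemma}\label{lem}
Put $B_k^2=\sum_{j=1}^kj^{2(\tau-1)}$ and
$W_k=B_k^{-1}\sum_{j=1}^kj^{\tau-1}(E_j-1)$, and let $k\to\infty$. If
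$0<\tau<1/2$, then $W_k$ converges in $L^2$ to $\mathcal L(\tau)$, which has mean
zero and variance one. If $1/2\leq\tau\leq1$, then $W_k$ converges in law to
$\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
If $\tau<1/2$, then $B_k^2\to\zeta(2(1-\tau))<\infty$. The orthogonal series
$\sum_jj^{\tau-1}(E_j-1)$ therefore converges in $L^2$, and the identities
$\mathbb EW_k=0$ and $\mathbb EW_k^2=1$ pass to the limit.

If $1/2\leq\tau\leq1$, then $B_k\to\infty$ and $j^{\tau-1}\leq1$, so
\[
B_k^{-3}\sum_{j=1}^k\mathbb E\bigl|j^{\tau-1}(E_j-1)\bigr|^3
\leq\frac{\mathbb E|E_1-1|^3}{B_k}\to0 .
\]
This is the hypothesis of Lyapunov's central limit theorem.
\end{proof}

\section{Conclusion}\label{conclusion}

For $\gamma\geq0$, inequality (\ref{avg}) compares the generalized Hill process
directly with its value $V_n$ on a standard Pareto sample. The domain of
attraction enters only through (\ref{key}), and the critical value $\tau=1/2$
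enters only through the convergence or divergence of $\sum_jj^{2(\tau-1)}$. The
Weibull domain lies outside both \cite[Theorem 2]{ldd} and this note. Its leading
term is a sum of dependent variables, for which we refer to \cite{fall}.

\end{document}
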